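# Heterogeneous Multi-Agent Bandits with the Fewest Hints and Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider hinted heterogeneous multi-agent bandits (HMA2B), in which $M$ agents learn an optimal matching to $K$ arms over $T$ rounds and may query extra observations called hints. For minimum gap $\Delta$, the GP-HCLA algorithm of Mirfakhar et al. (2025) has regret $O(M^4K/\Delta^2+M^2K^2)$ with logarithmically many hints. Our centralized algorithm, HEM, reduces the regret to $O((MK+M^2\log M)/\Delta)$. This is optimal when $K\ge M\log M$, and within a factor $O(\log M)$ of optimal otherwise. HEM queries $(C(\mu)+o(1))\ln T$ hints, and no policy with time-independent regret has a smaller constant on any instance. We determine the worst case of $C(\mu)$ to be $\Theta((MK+M^2\log M)/\Delta^2)$. A decentralized variant keeps this order of hints and has time-independent total regret, communication included. This disproves a conjecture of Mirfakhar et al.

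## 1 Introduction

| Algorithm | D/C | Regret | Queried hints (leading term) | Communication regret |
|---|---|---|---|---|
| GP-HCLA† | C | $O(M^4K/\Delta^2+M^2K^2)$ | $O(MK\log T/\Delta^{\rm kl})$ | N/A |
| **HEM** (Theorem 2) | C | $O((MK+M^2\log M)/\Delta)$ | $C(\mu)\ln T$ | N/A |
| EBHD-ETC† | D | $O(M^4K^2/\Delta^2)$ | $O(M^3K\log T/\Delta^2)$ | $O(M^4K\log T/\Delta^2)$ |
| **D-HEM** (Theorem 3) | D | $\tilde O(M^3K/\Delta^2)$ | $O((MK+M^2\log M)\log T/\Delta^2)$ | $\tilde O(M^3K)$ |
| Lower bounds (Theorems 4, 6) | both | $\Omega(MK/\Delta)$ | $C(\mu)\ln T$ | |

*Table 1. C is centralized and D is decentralized. $\tilde O$ hides powers of $\log(MK/\Delta)$ only. Rows marked † are from Mirfakhar et al. (2025) and show the regret obtained in their proofs. Their theorem statements omit the gap and read $O(M^4K)$ and $O(M^3K^2)$.*

In a heterogeneous multi-agent bandit, each agent has its own reward distribution on each arm, and agents that choose the same arm earn nothing. The agents therefore have to learn a maximum-weight bipartite matching. Channel allocation among wireless devices is the standard example.

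Mirfakhar et al. (2025) added *hints* to this problem: an agent may look at one further reward per round at no cost in regret. They showed that $O(\log T)$ hints make the regret independent of $T$, and that $\Omega(\log T)$ hints are needed. They left a polynomial gap between their regret bounds, and their lower bound on hints does not identify the coefficient of $\log T$. They also conjectured that decentralized agents must pay $\Omega(\log T)$ regret for communication. This paper addresses these three questions.

### 1.1 Contributions

In the centralized setup (Section 3), we give one algorithm with regret $O(H)$ and $O(H\log T/\Delta)$ hints up to a time-independent term. Here $H$ is a sum of inverse edge costs. The leading constant of its hint count is exactly optimal on every instance.

The main combinatorial step is Lemma 1, which shows that every assignment problem has $H=O((MK+M^2\log M)/\Delta)$. Splitting the gap evenly among the agents gives only $M^2K/\Delta$.

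In the decentralized setup (Section 4), the same hint schedule runs with a bounded expected number of collisions. Appendix D proves the lower bounds, including the necessity of the term $M^2\log M$ for hints. None of our algorithms knows $\Delta$.

### 1.2 Related Works

**Heterogeneous multi-agent bandits.** Without hints, the regret is logarithmic in $T$ (Shi et al. 2021). We use the collision signalling of Boursier and Perchet (2019) and the rank assignment of Wang et al. (2020). The latter also obtain bounded communication for homogeneous agents by signalling only when a decision changes.

**Bandits with hints.** Yun et al. (2018) and Degenne et al. (2018) study extra observations for a single agent. The closest work to ours is Mirfakhar et al. (2025), and we know of no later improvement in their model. Mirfakhar et al. (2026) study stable matchings with interviews in every round, which is a different objective.

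**Decoupled exploration.** In decoupled bandits (Avner et al. 2012), one agent explores and exploits separately in every round. Rouyer and Seldin (2020) obtain regret $O(K/\Delta)$; see also Jin et al. (2023) and Kim et al. (2026). We borrow their exponent $2/3$ and their exploration probabilities, along with the self-bounding method (Wei and Luo 2018; Zimmert and Seldin 2021). These decoupled results involve neither matchings nor a count of hints.

**Structured exploration and matchings.** The constant $C(\mu)$ is a program in the style of Graves and Lai (1997) and Combes et al. (2015), with unit cost per observation. Estimating a candidate and then verifying it follows Karnin (2016) and Chen et al. (2017). Averaging shortest-path potentials is a known way to make reduced costs positive (Sergeev et al. 2009). Lemma 1 bounds how small these costs can be. Its form was suggested by the girth bound for Eulerian digraphs of Huang et al. (2013).

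## 2 Hinted Heterogeneous Multi-Agent Multi-Armed Bandits

**Basic model.** There are $M$ agents, $K>M$ arms, and edges $E=[M]\times[K]$. The rewards $X_e(t)$ are Bernoulli with unknown means $\mu_e\in[0,1]$, and are independent across edges and rounds. A *matching* $G$ gives every agent a distinct arm and has utility $U(G;\mu)=\sum_{e\in G}\mu_e$. A *partial matching* may leave agents out. As in Mirfakhar et al. (2025), every instance has a unique optimal matching $G^*$.

**Reward feedback.** Every agent pulls one arm per round. An agent that is alone on its arm receives and observes its reward. Colliding agents receive zero.

**Hint mechanism.** In round $t$, agent $m$ may also query $X_{m,k}(t)$ for one arm $k$. No query is needed if the pull already reveals this value. The expected total number of queries is $L^\pi(T)$. Our algorithms always query a partial matching, but our lower bounds do not assume this.

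**Regret.** The regret $R^\pi(T)$ is $T\,U(G^*;\mu)$ minus the expected total reward. Let
$$\Delta_G(\mu)=U(G^*;\mu)-U(G;\mu),\qquad \Delta=\Delta(\mu)=\min_{G\ne G^*}\Delta_G(\mu).$$
For a matrix $\nu$ with several optimal matchings, set $\Delta(\nu)=0$. Since an agent can move to an unused arm, $\Delta\le1$. A round with collisions also costs at least $\Delta$, because the colliding agents can be reassigned to form a matching other than $G^*$ without lowering the utility.

**Complexity measures.** Call positive costs $(c_e)_{e\notin G^*}$ *admissible* if $\sum_{e\in G\setminus G^*}c_e\le\Delta_G(\mu)$ for every matching $G$. Define
$$H=H(\mu)=\inf\Big\{\sum_{e\notin G^*}1/c_e:\ c\text{ admissible}\Big\}.$$
Let $\Lambda(\mu)$ be the set of matrices that equal $\mu$ on $G^*$, have entries in $(0,1)$ elsewhere, and have a unique optimal matching other than $G^*$. With $\mathrm{kl}$ the Bernoulli divergence, define
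$$C(\mu)=\inf\Big\{\|w\|_1:\ w\ge0,\ \sum_{e\notin G^*}w_e\,\mathrm{kl}(\mu_e,\lambda_e)\ge1\ \ \forall\lambda\in\Lambda(\mu)\Big\}.\tag{1}$$
In our results, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. We take $0\cdot\infty=0$.

## 3 Algorithms for Centralized Hinted Heterogeneous Multi-Armed Bandits

Here one decision maker chooses all pulls and hints. We first minimize regret with unlimited hints, and then reduce the hints to the minimum.

### 3.1 Preliminaries

The following lemma turns bounds in $H$ into bounds in $M$, $K$ and $\Delta$. It is proved in Appendix A.

**Lemma 1.** *Every instance satisfies*
$$\frac{M(K-1)}2\le H\le\frac{2M(K-M)+4M(M+1)\ln M}{\Delta}.$$

Following Mirfakhar et al. (2025), we partition $E$ by cyclic shifts into $K$ *covering matchings* $R_1,\dots,R_K$.

Let $\mathcal P$ be the set of nonnegative $M\times K$ matrices with row sums $1$ and column sums at most $1$. It is the convex hull of the matchings. Each $x\in\mathcal P$ has $M+K$ *lines* $x_\ell$, all of which are probability vectors. They are its rows, and its columns completed by the *slack* coordinate $1-\sum_m x_{m,k}$. For a probability vector $y$, put
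$$S(y)=\sum_i y_i^{2/3},\qquad \varphi(y)=S(y)^{3/2},\qquad q_i(y)=\frac{y_i^{2/3}}{S(y)}.$$
Our regularizer is $\Psi(x)=\sum_\ell(\varphi(x_\ell)-1)$, which vanishes at matchings.

### 3.2 Warm-up: The HFTRL Algorithm

Hinted Follow-the-Regularized-Leader (HFTRL) may query in every round. Regularizing the columns as well as the rows lets it query distinct arms.

> **Algorithm 1 (HFTRL).** For $t=1,2,\dots$, with $\beta_t=7\sqrt t$:
> 1. Let $x_t$ minimize $\langle\sum_{s<t}Z_s,x\rangle-\beta_t\Psi(x)$ over $\mathcal P$.
> 2. Pull a random matching with mean $x_t$.
> 3. For each edge $e$, let $Q_{t,e}$ be the smaller of the two probabilities that $q$ gives to $e$ in its row and in its column of $x_t$.
> 4. Query a random partial matching $G^{\rm hint}(t)$ with mean $Q_t$.
> 5. Set $Z_{t,e}=(1-X_e(t))\,\mathbf 1\{e\in G^{\rm hint}(t)\}/Q_{t,e}$.

Step 4 is possible because all row and column sums of $Q_t$ are at most $1$. The next theorem is proved in Appendix B.

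**Theorem 1.** *HFTRL has regret $O(\min\{H,\ M\sqrt{KT}\})$.*

### 3.3 The HEM Algorithm

Hinted Estimate-and-Monitor (HEM) uses HFTRL to keep the regret low while it forms an estimate $\nu$ of accuracy $\varepsilon$. It then pulls the best matching $\hat G$ of $\nu$ and checks each edge against $\nu$.

The checking rates are defined when $\Delta(\nu)\ge10M\varepsilon$. Let $\Lambda_\varepsilon(\nu)$ be the set of $\lambda\in[0,1]^E$ such that

- $|\lambda_e-\nu_e|\le3\varepsilon$ for all $e\in\hat G$, and
- $U(G;\lambda)\ge U(\hat G;\lambda)$ for some matching $G\ne\hat G$.

Put $d_\varepsilon(a,b)=\min\{\mathrm{kl}(p,b):p\in[0,1],\ |p-a|\le2\varepsilon\}$. A *design* is a vector $w\ge0$ with
$$\sum_{e\notin\hat G}w_e\,d_\varepsilon(\nu_e,\lambda_e)\ge1\qquad\forall\lambda\in\Lambda_\varepsilon(\nu).\tag{2}$$
Let $W(\nu,\varepsilon)$ be the infimum of $\|w\|_1$ over designs. It is finite by Lemma 4.

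> **Algorithm 2 (HEM), with parameter $\eta\in(0,1]$.** For epochs $j=1,2,\dots$, let $\varepsilon_j=\eta2^{-j}$ and $n_j=\lceil3\varepsilon_j^{-2}\ln(MK/\varepsilon_j)\rceil$.
> 1. *Estimation.* Resume HFTRL for $Kn_j$ steps. After each step, insert a round that repeats the pull and queries the next covering matching. Let $\nu_e$ be the mean of the $n_j$ samples of $e$ from these inserted rounds.
> 2. *Planning.* If $\Delta(\nu)<10M\varepsilon_j$, start the next epoch. Otherwise choose a design with $\|w\|_1\le W(\nu,\varepsilon_j)+\varepsilon_j$.
> 3. *Monitoring.* Pull $\hat G$ in cycles $i=1,2,\dots$ of $K$ rounds each. Set $N_e(0)=0$ and
> $$N_e(i)=\begin{cases}i,&e\in\hat G,\\ \big\lceil\min\{i,\ n_j+(1+\eta)w_e\ln i\}\big\rceil,&e\notin\hat G.\end{cases}$$
> In round $r$ of cycle $i$, sample each $e\in R_r$ with $N_e(i)>N_e(i-1)$. Only edges outside $\hat G$ need hints.
> 4. *Alarm.* After each cycle $i\ge n_j$, compare the mean of each edge's $N_e(i)$ monitoring samples with $\nu_e$. If any difference exceeds $2\varepsilon_j$ in absolute value, start the next epoch.

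The minimum in step 3 is concave and nondecreasing in $i$. It equals $1$ at $i=1$ and is at most $2$ at $i=2$. Hence $N_e$ grows by $0$ or $1$ per cycle, as the schedule requires.

**Theorem 2.** *With $\eta=(1+\ln T/\ln(MK))^{-1/4}$, the policy $\pi=\mathrm{HEM}$ has, on every instance,*

1. *regret $R^\pi(T)=O(\min\{H,M\sqrt{KT}\})$, and in particular*
$$R^\pi(T)=O\Big(\frac{MK+M^2\log M}{\Delta}\Big);$$
2. *hint complexity*
$$L^\pi(T)=O\Big(\frac{H\log T}{\Delta}+\frac{M^3K}{\Delta^2}\log\frac{MK}\Delta\Big);$$
3. *exact leading constant $\lim_{T\to\infty}L^\pi(T)/\ln T=C(\mu)$.*

The proof is in Appendix C. By Theorem 6, neither $H$ nor $M\sqrt{KT}$ can be improved by more than a constant in the worst case. By Theorem 4, the constant in part 3 cannot be improved on any instance.

In the hint bound of GP-HCLA, $\Delta^{\rm kl}$ is a Bernoulli divergence between two total utilities that differ by less than $\Delta$. Utilities can exceed $1$, so a normalization is needed. Dividing them by $M$ gives a bound of order at least $M^3K\log T/\Delta^2$ for means bounded away from $0$ and $1$. Reading $\Delta^{\rm kl}$ as $\Theta(\Delta^2)$ would contradict Theorem 5. The optimality of part 3 does not depend on this choice.

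We make no running-time claim for minimizing over designs. The explicit design obtained from the proofs of Lemmas 1 and 4 needs only assignment and shortest-path computations. Using it preserves part 1, and part 2 with $H$ replaced by its bound in Lemma 1.

## 4 An Algorithm for Decentralized Hinted Heterogeneous Multi-Armed Bandits

Now each agent sees only its own observations and, as in Mirfakhar et al. (2025), whether it has collided. The alarm test of HEM is a separate test on each edge, so the agents can run it locally. The resulting algorithm, D-HEM, has the following phases.

**Initialization phase.** The agents run the procedure of Wang et al. (2020). It ends simultaneously for all agents after at most $K^2M/(K-M)+2K$ rounds in expectation. Each agent then knows $M$ and has a distinct rank in $[M]$.

**Estimation phase.** In epoch $j$, the agents pull each covering matching $n_j$ times, without hints.

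**Communication phase.** Each agent sends its $K$ success counts to every other agent, one bit per round in a fixed order. All agents rest on $R_1$, except that the sender pulls the receiver's arm to send a $1$. Everyone then knows $\nu$ and carries out the planning step by the same deterministic rule.

**Monitoring phase.** The agents follow steps 3 and 4 of HEM. Each cycle is followed by a window of $M(M-1)$ rounds, one for each ordered pair of agents. Everyone pulls $\hat G$ in this window, except that a sender whose own test failed pulls the receiver's arm. Thus all agents know at the end of the window whether to start a new epoch.

To state the guarantee, let
$$C_\eta(\mu)=\sup\{W(\nu,\varepsilon):\ 0<\varepsilon\le\eta,\ \|\nu-\mu\|_\infty\le\varepsilon,\ \Delta(\nu)\ge10M\varepsilon\}.$$
Lemmas 4 and 6 show that $C_\eta(\mu)\le3H/\Delta$ and $\limsup_{\eta\to0}C_\eta(\mu)\le C(\mu)$.

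**Theorem 3.** *Fix $\eta\in(0,1]$. Let $\kappa=\ln\frac{MK}{\eta\Delta}$ and $B=MK(M^2\Delta^{-2}+\eta^{-2})\kappa$. For all $T$, the policy $\pi=\text{D-HEM}$ has*

1. *total regret $R^\pi(T)=O(B+M^3K\kappa^2)$;*
2. *hint complexity $L^\pi(T)\le(1+\eta)(C_\eta(\mu)+2\eta)\ln T+O(B)$;*
3. *communication regret $O(M^3K\kappa^2)$, counting all communication phases and all windows.*

The proof is in Appendix C. Conjecture 1 of Mirfakhar et al. (2025) asserts that a uniformly fast convergent policy with time-independent regret has communication regret $\Omega(\log T)$. D-HEM is uniformly fast convergent, since it pulls or queries edges outside $G^*$ only $O(\log T)$ times in expectation on a fixed instance. It is therefore a counterexample. Its windows continue forever, but a window without an alarm costs nothing when $\hat G=G^*$.

## 5 Conclusion

One policy can use the asymptotically smallest number of hints while having near-optimal time-independent regret, and the cost of decentralization need not grow with $T$. Two questions remain open. For $K<M\log M$, our regret bounds in terms of $\Delta$ differ by a factor of up to $O(\log M)$. Our decentralized regret is also larger than our centralized regret.

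## Appendix A. Proof of Lemma 1

Every edge lies in a matching that differs from $G^*$ at no more than two agents. Admissible costs are therefore at most $2$, which gives the lower bound.

**The exchange graph.** Relabel the arms so that $G^*$ gives arm $m$ to agent $m$, and call the arms $k>M$ *free*. On the complete digraph with vertices $V=\{0,1,\dots,M\}$, define for distinct $i,j\in[M]$ the lengths
$$a(i,j)=\mu_{i,i}-\mu_{i,j},\qquad a(i,0)=\min_{k>M}(\mu_{i,i}-\mu_{i,k}),\qquad a(0,j)=0.$$
A simple directed cycle describes a matching other than $G^*$. Each agent on the cycle takes the arm of its successor, or its best free arm if the successor is $0$. The length of the cycle is the gap of this matching. Hence every nontrivial closed walk has length at least $\Delta$.

Shortest-path distances $d$ are therefore well defined, with $d(i,i)=0$ and
$$d(i,j)+d(j,i)\ge\Delta\qquad(i\ne j).\tag{3}$$

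**An averaged potential.** Put
$$p(i)=\frac1{M+1}\sum_{v\in V}d(i,v),\qquad b(i,j)=a(i,j)+p(j)-p(i).$$
Every cycle has the same length under $b$ as under $a$. Fix $i\in V$ and let $s(j,v)=d(i,j)+d(j,v)-d(i,v)$, which is nonnegative. Since $a\ge d$,
$$b(i,j)\ge\frac1{M+1}\sum_{v\in V}s(j,v)\ge0.$$
For distinct $j,v\ne i$, inequality (3) gives
$$s(j,i)\ge\Delta,\qquad s(j,v)+s(v,j)=d(j,v)+d(v,j)\ge\Delta.$$
So every set $I\subseteq[M]\setminus\{i\}$ of size $r$ satisfies
$$\sum_{j\in I}b(i,j)\ge\frac{\Delta}{M+1}\Big(r+\binom r2\Big).$$
Take $I$ to index the $r$ smallest values. The $r$-th smallest is then at least $\Delta(r+1)/(2(M+1))$. For $i\in[M]$, this yields
$$\sum_{j\in[M]\setminus\{i\}}\frac1{b(i,j)}\le\frac{2(M+1)}\Delta\sum_{r=1}^{M-1}\frac1{r+1}\le\frac{2(M+1)\ln M}{\Delta}.\tag{4}$$

**The costs.** Set $c_{i,j}=b(i,j)/2$ for distinct $i,j\in[M]$, and $c_{i,k}=\Delta/2$ for free $k$.

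A matching $G$ differs from $G^*$ by disjoint alternating cycles and paths. Applying one such component alone gives a matching with some gap $\gamma\ge\Delta$, and these gaps sum to $\Delta_G(\mu)$. The component corresponds to a simple cycle of $b$-length at most $\gamma$, and it uses at most one free arm. As $b\ge0$, its total cost is at most $\gamma/2+\Delta/2\le\gamma$.

Thus $c$ is admissible. Summing (4) over $i$ and adding the $M(K-M)$ edges to free arms proves the upper bound. ∎

## Appendix B. Analysis of HFTRL

For vectors $y\ge0$ and $z>0$, Hölder's inequality gives
$$\Big(\sum_i y_i^{2/3}\Big)^{3/2}\le\langle y,z\rangle\Big(\sum_i z_i^{-2}\Big)^{1/2}.\tag{5}$$
For a positive probability vector $y$, equality holds at $z=\nabla\varphi(y)=(q_i(y)^{-1/2})_i$. So $\varphi$ is an infimum of linear functions and is concave. The Bregman divergence of $-\varphi$ is
$$D(y',y)=\langle\nabla\varphi(y),y'\rangle-\varphi(y')\ge0.$$

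All line coordinates of $x_t$ are positive. Otherwise, moving a small fraction $s$ towards the constant matrix $1/K$ would gain order $s^{2/3}$ in the objective and lose only order $s$.

### B.1 Proof of Theorem 1

Let $x^*$ be the indicator of $G^*$. Each line of $x^*$ has exactly one coordinate equal to $1$, which we denote by $*$. Let $h_{t,\ell}=\sum_{i\ne*}(x_{t,\ell})_i^{2/3}$. Since $Z_t$ is conditionally unbiased for $1-\mu$, the regret is $R=\mathbb E\sum_{t\le T}\langle Z_t,x_t-x^*\rangle$.

**Decomposition.** Put $\beta_0=0$ and
$$V_t=\min_{x\in\mathcal P}\Big\{\Big\langle\sum_{s\le t}Z_s,x\Big\rangle-\beta_t\Psi(x)\Big\},\qquad \Gamma_t=\max_{x\in\mathcal P}\Big\{\langle Z_t,x_t-x\rangle-\beta_t\sum_\ell D(x_\ell,x_{t,\ell})\Big\}.$$
First-order optimality of $x_t$ and the definition of $V_{t-1}$ give
$$V_t\ge\Big\langle\sum_{s\le t}Z_s,x_t\Big\rangle-\beta_t\Psi(x_t)-\Gamma_t\ge V_{t-1}+\langle Z_t,x_t\rangle-(\beta_t-\beta_{t-1})\Psi(x_t)-\Gamma_t.$$
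We have $V_0=0$ and $V_T\le\langle\sum_{s\le T}Z_s,x^*\rangle$. Summing over $t$ gives
$$R\le\mathbb E\sum_{t\le T}\big[(\beta_t-\beta_{t-1})\Psi(x_t)+\Gamma_t\big].\tag{6}$$

**One line.** Fix $t$ and a line, and abbreviate its quantities as $y,S,q,h$. Convexity of $S^{3/2}$ and $S\le1+h$ give $\varphi(y)-1\le\frac32\sqrt S\,h$. Also $\beta_t-\beta_{t-1}\le7/\sqrt t$.

To bound $\Gamma_t$, assign each edge to one line that attains the minimum defining $Q_{t,e}$, and maximize over each line separately. At most one edge of a line is queried. If none of the line's assigned edges is queried, the line contributes at most $0$.

An assigned coordinate $i$ is queried with probability $q_i$, and its estimate is then at most $1/q_i$. Apply Lemma 2 with $u\le1/(\beta_tq_i)$. The conditional expected contribution of the line is at most
$$\frac3{\beta_t}\sum_i\frac{y_i}{\sqrt{q_i}}\rho_i=\frac{3\sqrt S}{\beta_t}\sum_i y_i^{2/3}\rho_i,\qquad \rho_i=\min\big\{1,(1-y_i)e^{6/(\beta_t\sqrt{q_i})}\big\}.$$

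We claim that $\rho_*\le3h$. This is clear if $h\ge1/3$. Otherwise $q_*=1-h/S\ge2/3$, so the exponential is at most $3$ because $\beta_t\ge7$. The claim then follows from $1-y_*\le h$.

The contribution is thus at most $12\sqrt S\,h/\beta_t$. Using $\sqrt S\le1+\sqrt h$ and $\frac{21}2+\frac{12}7\le13$ in (6), we obtain
$$R\le13\,\mathbb E\sum_{t\le T}\frac1{\sqrt t}\sum_\ell\big(h_{t,\ell}+h_{t,\ell}^{3/2}\big).\tag{7}$$

**The bound in $H$.** Fix admissible costs $c$. In each line, give every edge coordinate other than $*$ its cost $c_e$. If $(m,k)\in G^*$, give the slack of column $k$ the cost $\min_{k'\ne k}c_{m,k'}$. This slack is at most $\sum_{k'\ne k}x_{m,k'}$. In a free column, the slack is the coordinate $*$.

Every edge lies in two lines. With sums taken over coordinates other than $*$, we therefore have
$$\sum_\ell\langle c_\ell,x_\ell\rangle\le3\sum_{e\notin G^*}c_ex_e\le3\langle\mu,x^*-x\rangle,\qquad \sum_\ell\sum_i\frac1{c_{\ell,i}}\le3\sum_{e\notin G^*}\frac1{c_e}.$$
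The second inequality is admissibility, extended to $\mathcal P$ by linearity. Applying Lemma 3 with $A=78$ to each line in (7) gives
$$R\le\frac16\Big(3R+36\cdot78^2\sum_{e\notin G^*}\frac1{c_e}\Big).$$
Hence $R\le12\cdot78^2H$.

**The gap-free bound.** Each row and each column used by $G^*$ has $h\le K^{1/3}$. The values $h$ of the free columns sum to at most those of the rows, hence to at most $MK^{1/3}$. By (5), their values $h^{3/2}$ sum to at most $M^{3/2}$. The inner sum in (7) is thus at most $6M\sqrt K$, and $R=O(M\sqrt{KT})$. ∎

### B.2 Detailed Lemmas for HFTRL

**Lemma 2.** *Let $y,y'$ be probability vectors with at least two coordinates and $y>0$. Write $q=q(y)$. For every coordinate $i$ and every $u\ge0$,*
$$u(y_i-y_i')-D(y',y)\le3u^2y_i\sqrt{q_i}\,\min\big\{1,(1-y_i)e^{6u\sqrt{q_i}}\big\}.$$

*Proof.* For $s\ge0$, let $v(s)$ be the unique number for which the values
$$z_j(s)=q_j^{-1/2}+s\mathbf 1\{j=i\}-v(s)$$
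are positive and satisfy $\sum_jz_j(s)^{-2}=1$. Then $v(0)=0$. Inequality (5) with $z(u)$ gives $D(y',y)+uy_i'\ge v(u)$. It remains to bound $uy_i-v(u)$.

Implicit differentiation gives $v'=p$, where $p=z_i^{-3}/\sum_jz_j^{-3}$ and $p(0)=y_i$. Hence $z_i'=1-p$, and $z_j'=-p$ for $j\ne i$. Differentiating $\ln\frac p{1-p}$ yields
$$-\frac{p'}{p(1-p)}=\frac{3(1-p)}{z_i}+3p\,\frac{\sum_{j\ne i}z_j^{-4}}{\sum_{j\ne i}z_j^{-3}}.$$
Since $p\le\min\{1,(z_j/z_i)^3\}\le z_j/z_i$, we have $p/z_j\le1/z_i\le\sqrt{q_i}$. Therefore
$$0\le-p'\le6\sqrt{q_i}\,p(1-p).$$
It follows that $p(s)\le y_i$ and $1-p(s)\le\min\{1,(1-y_i)e^{6s\sqrt{q_i}}\}$. Substitute these into the bound on $-v''=-p'$ and integrate twice over $[0,u]$. ∎

**Lemma 3.** *Let $A>0$ and $c_j>0$. Let $y_t\ge0$ satisfy $\sum_jy_{t,j}\le1$, and put $h_t=\sum_jy_{t,j}^{2/3}$. Then*
$$\sum_{t\le T}\frac A{\sqrt t}\big(h_t+h_t^{3/2}\big)\le\sum_{t\le T}\langle c,y_t\rangle+12A^2\sum_j\frac1{c_j}.$$

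*Proof.* Put $F(v)=\sum_j(c_j+v)^{-2}$, $\tau=4A^2F(0)$ and $\theta_t=\max\{1,\sqrt{t/\tau}\}$. For $t<\tau$, let $v_t>0$ solve $4A^2F(v_t)=t$. For $t\ge\tau$, let $v_t=0$. In both cases $2A\theta_t\sqrt{F(v_t)/t}=1$.

Considering the cases $h\le\theta_t^{-2}$ and $h>\theta_t^{-2}$ shows that $h+h^{3/2}\le2\theta_th^{3/2}+\theta_t^{-2}$. By (5), $h_t^{3/2}\le(\langle c,y_t\rangle+v_t)\sqrt{F(v_t)}$. The $t$-th term on the left is therefore at most
$$\langle c,y_t\rangle+v_t+At^{-1/2}\min\{1,\tau/t\}.$$
The second terms satisfy
$$\sum_tv_t=\int_0^\infty|\{t:v_t>v\}|\,dv\le4A^2\int_0^\infty F(v)\,dv=4A^2\sum_j\frac1{c_j}.$$
The third terms decrease in $t$, so their sum is at most their integral over $(0,\infty)$. This integral is $4A\sqrt\tau=8A^2\sqrt{F(0)}\le8A^2\sum_j1/c_j$. ∎

## Appendix C. Analysis of HEM and D-HEM

Each sample is allotted to a single purpose before it is observed. We may therefore draw independent sample streams in advance. HFTRL has its own streams, and each edge has one estimation stream and one monitoring stream per epoch.

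**Definition 1.** Epoch $j$ is *good* if, in both streams of every edge $e$, the mean of the first $n$ samples is within $\varepsilon_j$ of $\mu_e$ for all $n\ge n_j$. Otherwise it is *bad*.

Let $Y_n$ be a centered partial sum of one stream. By Hoeffding's lemma, $\exp(\pm4\varepsilon_jY_n-2n\varepsilon_j^2)$ are supermartingales. Ville's inequality and $MK\ge2$ give
$$\Pr(\text{epoch }j\text{ is bad})\le4MKe^{-2n_j\varepsilon_j^2}\le\delta_j:=\frac{\varepsilon_j^6}{(MK)^3}.\tag{8}$$

A good epoch that enters monitoring never raises an alarm. Let $J$ be the first index with $12M\varepsilon_J\le\Delta$. A good epoch $j\ge J$ has $\Delta(\nu)\ge\Delta-2M\varepsilon_j\ge10M\varepsilon_j$, so it does enter monitoring. For $j\ge J$, epoch $j+1$ is therefore reached with probability at most $\delta_j$.

The $n_j$ grow geometrically, $\sum_j\delta_jn_{j+1}=O(1)$, and $\varepsilon_J\ge\min\{\eta/2,\Delta/(24M)\}$. Hence
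$$\bar n:=\mathbb E\sum_{j\text{ reached}}n_j=O(n_J)=O\Big(\frac{M^2}{\Delta^2}\ln\frac{MK}\Delta+\frac1{\eta^2}\ln\frac{MK}\eta\Big).\tag{9}$$

### C.1 Proof of Theorem 2

**Regret.** The estimation phases together execute at most $T$ steps of a single run of HFTRL, and pull each step's matching at most twice. Gaps are nonnegative, so these phases cost at most twice the bound of Theorem 1.

Monitoring costs nothing when $\hat G=G^*$. Otherwise it costs at most $MK$ per cycle, for a total of $O(1)$ by Lemma 7. Since $H\ge1/2$, part 1 follows.

**Hints.** Epoch $j$ uses at most $2MKn_j$ hints for estimation. It uses at most $MK(n_j+1)+(1+\eta)\|w\|_1\ln T$ hints for monitoring.

At most one good epoch enters monitoring, and its design has $\|w\|_1\le C_\eta(\mu)+\eta$. By (8) and Lemma 4, the designs of bad epochs have expected total size at most $\sum_j\delta_jK/\varepsilon_j^2\le\eta$. Thus, for every $\eta\in(0,1]$,
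$$L^\pi(T)\le(1+\eta)\big(C_\eta(\mu)+2\eta\big)\ln T+O(MK\bar n).\tag{10}$$

For the stated $\eta$,
$$\eta^{-2}\ln(MK/\eta)=O\big(\eta^{-4}\ln(MK)\big)=O\big(\ln(MKT)\big).$$
Also $C_\eta(\mu)\le3H/\Delta$ by Lemma 4, and $MK\le4H/\Delta$ by Lemma 1. Part 2 now follows from (9) and (10).

On a fixed instance, $\eta\to0$ and $\bar n=o(\ln T)$ as $T\to\infty$. By (10) and Lemma 6, $\limsup L^\pi(T)/\ln T\le C(\mu)$. Part 1 and Theorem 4 give the matching lower limit. ∎

### C.2 Proof of Theorem 3

D-HEM has the same estimation and monitoring samples as HEM. So (8)–(10) and Lemma 7 apply, and $MK\bar n=O(B)$. This proves part 2.

Since $K/(K-M)\le M+1$, initialization costs $O(M^3K)$. Estimation costs at most $MK\bar n=O(B)$.

The communication phase of epoch $j$ lasts $M(M-1)K\lceil\log_2(n_j+1)\rceil$ rounds, and each epoch has at most one window with an alarm. Together these cost $O(M^3K\ln n_j)$. Both $J$ and $\ln n_J$ are $O(\kappa)$, and $\sum_j\delta_j\ln n_{j+1}=O(1)$. The expected total is therefore $O(M^3K\kappa^2)$.

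All remaining monitoring rounds and windows cost nothing if $\hat G=G^*$. Otherwise a cycle and its window cost at most $M(K+M^2)\le2(MK)^2$, for a total of $O(1)$ by Lemma 7. Parts 1 and 3 follow. ∎

### C.3 Detailed Lemmas for HEM and D-HEM

**Lemma 4.** *If $\Delta(\nu)\ge10M\varepsilon$, then $W(\nu,\varepsilon)\le2H(\nu)/\Delta(\nu)$. The design chosen in epoch $j$ has $\|w\|_1\le K/\varepsilon_j^2$. Moreover, $C_\eta(\mu)\le3H/\Delta$ and $C(\mu)\le H/(2\Delta)$.*

*Proof.* Let $c$ be admissible for $\nu$, and put $w_e=2/(\Delta(\nu)c_e)$. Take $\lambda\in\Lambda_\varepsilon(\nu)$ with competing matching $G$, and let $z_e=(\lambda_e-\nu_e-2\varepsilon)_+$. Then
$$\sum_{e\in G\setminus\hat G}z_e\ge\Delta_G(\nu)-5M\varepsilon\ge\Delta_G(\nu)/2.$$
Pinsker's inequality gives $d_\varepsilon(\nu_e,\lambda_e)\ge2z_e^2$. By Cauchy–Schwarz, with all sums over $G\setminus\hat G$,
$$\sum w_ed_\varepsilon(\nu_e,\lambda_e)\ge\frac4{\Delta(\nu)}\cdot\frac{(\sum z_e)^2}{\sum c_e}\ge\frac{\Delta_G(\nu)}{\Delta(\nu)}\ge1.$$
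So $w$ is a design, which proves the first claim.

The constant costs $\Delta(\nu)/M$ are admissible for $\nu$. Thus $W(\nu,\varepsilon)\le2M^2K/\Delta(\nu)^2\le K/(50\varepsilon^2)$, which gives the second claim.

Suppose also that $\|\nu-\mu\|_\infty\le\varepsilon$. Replacing $\nu$ by $\mu$ changes the utility difference between $\hat G$ and any other $G$ by at most $2M\varepsilon\le\Delta_G(\nu)/5$. Hence $\hat G=G^*$ and $\Delta_G(\nu)\ge\frac56\Delta_G(\mu)$. It follows that $H(\nu)\le\frac65H$ and $\Delta(\nu)\ge\frac56\Delta$, so $W(\nu,\varepsilon)\le3H/\Delta$.

Finally, for $\nu=\mu$ and $\varepsilon=0$ we have $\sum z_e\ge\Delta_G(\mu)$. The same calculation shows that $w_e=1/(2\Delta c_e)$ is feasible in (1). ∎

**Lemma 5.** *Let $w$ be feasible in (1). Suppose that $\lambda\in[0,1]^E$ equals $\mu$ on $G^*$, that all $\mathrm{kl}(\mu_e,\lambda_e)$ are finite, and that $U(G;\lambda)\ge U(G^*;\lambda)$ for some $G\ne G^*$. Then $\sum_{e\notin G^*}w_e\mathrm{kl}(\mu_e,\lambda_e)\ge1$.*

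*Proof.* Some $e\in G\setminus G^*$ has $\lambda_e>\mu_e$, and finiteness forces $\lambda_e<1$. Raising this entry slightly makes $G^*$ strictly suboptimal.

Distinct matchings have distinct sets of edges outside $G^*$. A still smaller generic perturbation of the entries outside $G^*$ therefore moves them into $(0,1)$ and breaks all ties. So $\lambda$ is a limit of points of $\Lambda(\mu)$. The claim follows because $\mathrm{kl}(\mu_e,\cdot)$ is continuous wherever it is finite. ∎

**Lemma 6.** $\limsup_{\eta\to0}C_\eta(\mu)\le C(\mu)$.

*Proof.* Let $w$ be feasible in (1), let $\gamma>0$, and put $w_e'=w_e+\gamma$. It suffices to show that, for small $\eta$, the vector $w'$ is a design for every pair $(\nu,\varepsilon)$ in the definition of $C_\eta(\mu)$. All such pairs have $\hat G=G^*$, by the proof of Lemma 4.

Suppose not. Then there are $\varepsilon^{(n)}\to0$, $\nu^{(n)}\to\mu$, $p^{(n)}\to\mu$ and $\lambda^{(n)}\in\Lambda_{\varepsilon^{(n)}}(\nu^{(n)})$ with
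$$\sum_{e\notin G^*}w_e'\,\mathrm{kl}\big(p_e^{(n)},\lambda_e^{(n)}\big)<1.$$
Pass to a subsequence on which $\lambda^{(n)}\to\lambda$ and the competing matching $G$ is fixed. Then $\lambda=\mu$ on $G^*$ and $U(G;\lambda)\ge U(G^*;\lambda)$, so $\lambda\ne\mu$.

Lower semicontinuity of $\mathrm{kl}$ gives $\sum w_e'\mathrm{kl}(\mu_e,\lambda_e)\le1$. All these divergences are thus finite, and at least one is positive. Hence $\sum w_e\mathrm{kl}(\mu_e,\lambda_e)<1$, contradicting Lemma 5. ∎

**Lemma 7.** *The expected total number of monitoring cycles with $\hat G\ne G^*$ is $O((MK)^{-2})$.*

*Proof.* If epoch $j$ monitors a wrong matching, then $\|\nu-\mu\|_\infty>\varepsilon_j$ by the proof of Lemma 4. This has probability at most $\delta_j$. Condition on such a $\nu$ and write $\varepsilon=\varepsilon_j$. The counts $N_e(i)$ are then deterministic and the monitoring streams are independent. Let $P_i$ be the probability that they pass the test of cycle $i\ge n_j$.

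If some $e\in\hat G$ has $|\mu_e-\nu_e|>3\varepsilon$, then Hoeffding's inequality gives $P_i\le e^{-2i\varepsilon^2}$.

Otherwise $\mu\in\Lambda_\varepsilon(\nu)$, and in particular $w\ne0$. By Chernoff's bound, edge $e$ passes with probability at most $\exp(-N_e(i)d_\varepsilon(\nu_e,\mu_e))$. For $e\notin\hat G$,
$$N_e(i)\ge w_e\min\{i/\|w\|_1,\ (1+\eta)\ln i\}.$$
Independence and (2) therefore give $P_i\le e^{-i/\|w\|_1}+i^{-1-\eta}$.

In either case, the expected number of cycles is at most
$$n_j+\sum_{i\ge n_j}P_i\le n_j+\frac1{2\varepsilon^2}+\|w\|_1+1+\frac1\eta=O\Big(\frac{MK}{\varepsilon^3}\Big).$$
Multiply by $\delta_j$ and sum over $j$. ∎

## Appendix D. Optimality of the Results

The bounds below hold for centralized policies, and hence also for decentralized ones. Policies may depend on $T$.

We use two standard facts (Lattimore and Szepesvári 2020, Chapters 14–15). Let $N_e$ be the number of observations of edge $e$. For every event $\mathcal A$, the laws of the history satisfy
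$$\mathrm{KL}(P_\mu\|P_\lambda)=\sum_e\mathbb E_\mu[N_e]\,\mathrm{kl}(\mu_e,\lambda_e),\qquad P_\mu(\mathcal A^c)+P_\lambda(\mathcal A)\ge\tfrac12e^{-\mathrm{KL}(P_\mu\|P_\lambda)}.\tag{11}$$

### D.1 Lower Bounds on the Number of Hints

**Theorem 4.** *If $R^\pi(T)=o(\ln T)$ on every instance, then $\liminf_{T\to\infty}L^\pi(T)/\ln T\ge C(\mu)$ on every instance.*

*Proof.* Assume that the lower limit is finite. Take a subsequence that attains it and on which, for each $e\notin G^*$, the expected number of hints on $e$ divided by $\ln T$ converges to some $w_e$. Such an edge is pulled at most $R^\pi(T)/\Delta=o(\ln T)$ times in expectation. Hence $\mathbb E_\mu[N_e]/\ln T\to w_e$.

Fix $\lambda\in\Lambda(\mu)$, and let $\mathcal A$ be the event that $G^*$ is pulled in more than $T/2$ rounds. By Markov's inequality, both $P_\mu(\mathcal A^c)$ and $P_\lambda(\mathcal A)$ are $o(\ln T/T)$. Then (11) gives $\sum_ew_e\mathrm{kl}(\mu_e,\lambda_e)\ge1$. So $w$ is feasible in (1), and the lower limit is at least $\|w\|_1\ge C(\mu)$. ∎

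**Theorem 5.** *For all $M<K$ and $\Delta\in(0,1/8]$,*
$$\sup_{\mu:\,\Delta(\mu)=\Delta}C(\mu)=\Theta\Big(\frac{MK+M^2\log M}{\Delta^2}\Big).$$

*Proof.* Lemmas 1 and 4 give the upper bound. For the lower bound, take
$$\mu_{m,k}=\frac12-\frac\Delta M\big((k-m)\bmod M\big)\quad(k\le M),\qquad \mu_{m,k}=\frac12-\Delta\quad(k>M).$$
The identity matching is the unique optimum. Every cyclic exchange loses a positive multiple of $\Delta$, and moving one agent to a free arm loses $\Delta$. So the minimum gap is $\Delta$.

Let $w$ be feasible in (1). We use the bound $\mathrm{kl}(a,b)\le5(a-b)^2$ for $a,b\in[3/8,5/8]$. Raising an edge to a free arm by $\Delta$ creates a tie. By Lemma 5, each such edge has $w_e\ge1/(5\Delta^2)$.

Now fix $1\le r<M$ and $m\in[M]$, and put $s=\lfloor M/r\rfloor$. Consider the exchange
$$m\to m+r\to\dots\to m+sr\to m\pmod M,$$
where the last step is omitted if $sr=M$. It loses exactly $\Delta$. Raising each of its first $s$ edges by $\Delta/s$ creates a tie, so these edges have total weight at least $s^2/(5\Delta^2)$.

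Summing over $m$ counts each edge $(i,i+r)$ exactly $s$ times. Thus $\sum_iw_{i,i+r}\ge Ms/(5\Delta^2)$, and
$$C(\mu)\ge\frac M{5\Delta^2}\Big(K-M+\sum_{r=1}^{M-1}\Big\lfloor\frac Mr\Big\rfloor\Big)\ge\frac M{5\Delta^2}\max\Big\{K-1,\ \frac{M\ln M}2\Big\}.\qquad∎$$

### D.2 A Lower Bound on the Regret

**Theorem 6.** *Let $M<K$ and $\gamma\in(0,1/8]$. For every policy and horizon, with no limit on the total number of hints, some instance with $\Delta\ge\gamma$ and $H\le MK/\gamma$ has*
$$R^\pi(T)\ge\frac{M\gamma}{16}\min\Big\{T,\ \frac K{1536\gamma^2}\Big\}.$$
*For $T\ge K/\gamma^2$, this is both $\Omega(MK/\Delta)$ and $\Omega(H)$. For $T\ge K$ and $\gamma=\frac18\sqrt{K/T}$, it is $\Omega(M\sqrt{KT})$.*

*Proof.* Let $n=\lceil M/4\rceil$, so that $K-2n+1\ge K/2$. Draw a uniform injection $\sigma:[n]\to\{n+1,\dots,K\}$ and independent fair bits $z_1,\dots,z_n$.

Start with means $\frac12+\gamma$ on the diagonal and $\frac12$ elsewhere. Whenever $z_a=1$, raise $\mu_{a,\sigma(a)}$ to $\frac12+2\gamma$. If also $\sigma(a)\le M$, do the same for $\mu_{\sigma(a),a}$.

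Each agent now has a best arm that leads by at least $\gamma$, and these arms are distinct. Hence $\Delta\ge\gamma$ and $H\le MK/\gamma$. Each agent that misses its best arm adds at least $\gamma$ to the regret of that round.

Fix a round $t$ and an agent $a\in[n]$, and condition on $(\sigma(a'),z_{a'})_{a'\ne a}$. Then $b=\sigma(a)$ is uniform on at least $K/2$ values. Let $P_0$ and $P_b$ be the laws of the first $t-1$ rounds when $z_a=0$ and $z_a=1$, respectively. The law $P_0$ does not depend on $b$.

Since $\mathrm{kl}(\frac12,\frac12+2\gamma)\le64\gamma^2/3$, identity (11) gives
$$\mathrm{KL}(P_0\|P_b)\le\tfrac{64}3\gamma^2\,\mathbb E_0[N_{a,b}+N_{b,a}],$$
where $N_{b,a}=0$ for $b>M$. Each agent makes at most two observations per round. Thus $\sum_bN_{a,b}\le2(t-1)$ and
$$\sum_{a\le n}\mathbb E\Big[\sum_bN_{b,a}\,\Big|\,z_a=0\Big]\le2\,\mathbb E\sum_{a\le n}\sum_bN_{b,a}\le4M(t-1)\le16n(t-1).$$
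Averaged over $a$, $b$ and the conditioning, the divergence is therefore at most
$$\frac{64\gamma^2}3\cdot\frac2K\cdot18(t-1)=\frac{768\gamma^2(t-1)}K.$$

Suppose that $t-1\le K/(1536\gamma^2)$. By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P_b$ is at most $1/2$. The best arm of agent $a$ differs under the two laws. So the agent misses it in round $t$ with average probability at least $1/4$.

Each such round has expected regret at least $n\gamma/4\ge M\gamma/16$ under the random instance. Summing over these rounds, some instance attains the stated bound. ∎
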